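# A Short Convergence Proof for Partial Linearization Methods over Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson's partial linearization method minimizes a continuously differentiable pseudoconvex function over a compact convex set in $\Re^n$. It uses an auxiliary function that is convex and differentiable in one argument and continuous in the other. We prove, by one chain of inequalities, that under exact line searches every accumulation point of the iterates is optimal. The proof needs no descent lemma for the subproblem, no limit of subproblem solutions and no closed algorithmic map. The same estimates handle the Armijo rule without a Lipschitz condition. For the sum of a closed proper convex function and a continuously differentiable function, they show that accumulation points are critical under exact line searches, and also under a modified Armijo rule if the auxiliary function is strictly convex.

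**Key Words.** Partial linearization, feasible direction methods, global convergence, line searches, nondifferentiable programming.

## 1. Introduction

This paper gives a short proof of the main convergence theorem of Patriksson (Ref. 1, Theorem 2.2). That theorem covers the Frank-Wolfe method, constrained Newton methods and other feasible direction methods for the problem

$$\text{(P)}\qquad \min_{x\in\mathbf X} T(x),$$

where $\mathbf X\subset\Re^n$ is nonempty, compact and convex. A member of the class is specified by a function $f:\Re^n\times\mathbf X\to\Re$. Throughout, $f(\cdot,y)$ is convex and differentiable for each $y$, and $f(x,\cdot)$ is continuous for each $x$. Joint continuity is not assumed.

The proof in Ref. 1 follows the subproblem solutions to a limit and then analyzes the limiting direction. We avoid this by comparing twice before any limit is taken. The line search is compared with a fixed steplength $t$, and the subproblem solution with a fixed feasible point $z$. The direction then drops out, and the remaining inequality passes to the limit directly. The first comparison is familiar from the Frank-Wolfe method (Refs. 2 and 3), and the second from upper-bound minimization (Ref. 4).

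Section 2 treats continuously differentiable pseudoconvex objectives, Section 3 compares the proof with earlier ones, and Section 4 treats nondifferentiable objectives. Each theorem carries the number of the theorem in Ref. 1 that it reproves. No result of that paper is used.

## 2. The Algorithm and Its Convergence

In this section, $T$ is continuously differentiable and pseudoconvex on $\mathbf X$. The latter means that $\nabla T(y)^{\mathrm T}(z-y)\ge0$ implies $T(z)\ge T(y)$. For $y\in\mathbf X$, define

$$D(x,y)=f(x,y)-f(y,y)-\nabla_x f(y,y)^{\mathrm T}(x-y),\tag{1}$$

$$T_y(x)=T(y)+\nabla T(y)^{\mathrm T}(x-y)+D(x,y).\tag{2}$$

Then $D\ge0$ by convexity, and $T_y$ has the same value and gradient as $T$ at $y$.

Start from any $x^{(0)}\in\mathbf X$. Iteration $l$ considers the subproblem

$$(\text{PL-SUB}^{(l)})\qquad \min_{x\in\mathbf X}T^{(l)}(x),\qquad\text{where } T^{(l)}=T_{x^{(l)}}.$$

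The algorithm stops if $x^{(l)}$ solves it. Otherwise, it takes any solution $\overline x^{(l)}$ and sets

$$d^{(l)}=\overline x^{(l)}-x^{(l)},\qquad x^{(l+1)}=x^{(l)}+\alpha_l d^{(l)}.$$

In an *exact line search*, $\alpha_l$ minimizes $T(x^{(l)}+\alpha d^{(l)})$ over all feasible steplengths $\alpha\ge0$. These include $[0,1]$.

We first record a continuity property. It is immediate when $f$ and $\nabla_x f$ are jointly continuous, as is used tacitly in Ref. 1, Equation (7). In that case $f$ need only be given on $\mathbf X\times\mathbf X$. The lemma serves only to cover separate continuity. Its first assertion is a case of Ref. 5, Theorem 10.7, and we include the proof.

**Lemma 2.1** The function $f$ is jointly continuous, and $D(z,\cdot)$ is upper semicontinuous on $\mathbf X$ for each $z\in\mathbf X$.

**Proof** Let $(x_k,y_k)\to(x,y)$, and put $\varphi_k=f(\cdot,y_k)$ and $r_k=\|x_k-x\|_1$. With $e_i$ the unit vectors, the $2n$ sequences $\varphi_k(x\pm e_i)-\varphi_k(x)$ converge, so they have a common upper bound $M$.

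If $r_k\le1$, then $x_k$ and $2x-x_k$ are convex combinations of $x$ and the points $x\pm e_i$, the latter having total weight $r_k$. So $\varphi_k(x_k)-\varphi_k(x)$ and $\varphi_k(2x-x_k)-\varphi_k(x)$ are both at most $Mr_k$. Their sum is nonnegative by convexity. Hence $|\varphi_k(x_k)-\varphi_k(x)|\le Mr_k$, and $\varphi_k(x_k)\to f(x,y)$.

Since difference quotients of a convex function are monotone,

$$D(z,y)=f(z,y)-f(y,y)+\inf_{s>0}\frac{f(y+s(y-z),y)-f(y,y)}{s}.$$

This is an infimum of continuous functions of $y$, and is therefore upper semicontinuous. □

**Theorem 2.2** With exact line searches, either the algorithm stops at an optimal solution to (P), or it generates an infinite sequence all of whose accumulation points are optimal in (P).

**Proof** Put $\Delta_l=-\nabla T(x^{(l)})^{\mathrm T}d^{(l)}$. Since $D\ge0$ and $\overline x^{(l)}$ solves the subproblem,

$$T(x^{(l)})-\Delta_l\le T^{(l)}(\overline x^{(l)})\le T^{(l)}(z),\qquad\forall\,z\in\mathbf X.\tag{3}$$

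Let $C$ be the diameter of $\mathbf X$, and let

$$\omega(t)=C\max\{\|\nabla T(u)-\nabla T(v)\|:\ u,v\in\mathbf X,\ \|u-v\|\le tC\}.$$

By uniform continuity, $\omega(t)\to0$ as $t\to0$. By the mean value theorem,

$$T(x^{(l)}+td^{(l)})\le T(x^{(l)})-t\Delta_l+t\omega(t),\qquad\forall\,t\in(0,1].\tag{4}$$

Let $x^{(l)}\to x^*$ along a subsequence $L$. The values $T(x^{(l)})$ are nonincreasing, so none is below $T(x^*)$. Thus, for all $z\in\mathbf X$ and $t\in(0,1]$, the line search, (4) and (3) give

$$T(x^*)\le T(x^{(l+1)})\le T(x^{(l)}+td^{(l)})\le(1-t)\,T(x^{(l)})+t\,T^{(l)}(z)+t\omega(t).\tag{5}$$

Let $l\to\infty$ in $L$. By Lemma 2.1, $\limsup_{l\in L}T^{(l)}(z)\le T_{x^*}(z)$, so (5) reduces to $T(x^*)\le T_{x^*}(z)+\omega(t)$. Letting $t\to0$, we obtain

$$T_{x^*}(x^*)=T(x^*)\le T_{x^*}(z),\qquad\forall\,z\in\mathbf X.\tag{6}$$

If the algorithm stops at a point $x^*$, then (6) holds by the stopping rule. In either case $x^*$ minimizes $T_{x^*}$ over $\mathbf X$, and the gradient of $T_{x^*}$ at $x^*$ is $\nabla T(x^*)$. Hence $\nabla T(x^*)^{\mathrm T}(z-x^*)\ge0$ for all $z\in\mathbf X$, and $x^*$ is optimal by pseudoconvexity. □

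We turn to the Armijo rule. Given $\varepsilon\in(0,1)$ and $\beta>1$, it takes as $\alpha_l$ the largest $t\in\{1,\beta^{-1},\beta^{-2},\dots\}$ that passes the test

$$T(x^{(l)}+td^{(l)})-T(x^{(l)})\le-\varepsilon t\Delta_l.\tag{7}$$

Unlike Ref. 1, we do not require $\nabla T$ to be Lipschitz continuous.

**Theorem 2.3** The rule (7) is well defined, and the conclusion of Theorem 2.2 holds when it replaces the exact line search.

**Proof** Inequalities (3) and (4) do not depend on the steplength rule. If the algorithm does not stop, then $T^{(l)}(\overline x^{(l)})<T(x^{(l)})$, so $\Delta_l>0$ by (3). By (4), $t$ passes the test whenever $\omega(t)\le(1-\varepsilon)\Delta_l$. The search is therefore finite, and the values $T(x^{(l)})$ decrease. In an infinite run they converge, being bounded below.

Fix $t=\beta^{-i}$. If $t$ fails the test, then $(1-\varepsilon)\Delta_l<\omega(t)$. If it passes, then $\alpha_l\ge t$, so $\varepsilon t\Delta_l\le T(x^{(l)})-T(x^{(l+1)})$. In both cases,

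$$\Delta_l\le\frac{T(x^{(l)})-T(x^{(l+1)})}{\varepsilon t}+\frac{\omega(t)}{1-\varepsilon}.\tag{8}$$

Letting first $l\to\infty$ and then $i\to\infty$ shows that $\Delta_l\to0$. Now (3) and Lemma 2.1 give (6) at every accumulation point, and we finish as before. □

## 3. Interpretations and Earlier Proofs

Suppose that $T_y\ge T$ on $\mathbf X$ for every $y$. Then (5) holds with $t=1$ and without the error term. This is the chain used by Razaviyayn, Hong and Luo for upper-bound minimization (Ref. 4, Theorem 1). For models that are not upper bounds, they give a separate argument, which assumes strict convexity (Ref. 4, Theorem 4).

The observation behind (5) is that the first argument survives without an upper bound. Shortening the step by a factor $t$ scales the predicted decrease by $t$, while the error becomes $o(t)$, uniformly in $l$.

The estimates also justify a stopping test. For exact line searches, (4) gives

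$$\Delta_l\le\frac{T(x^{(l)})-T(x^{(l+1)})}{t}+\omega(t),\qquad\forall\,t\in(0,1].$$

So $\Delta_l\to0$ in every infinite run, under either rule of Section 2. By (3), the computable gap $T(x^{(l)})-T^{(l)}(\overline x^{(l)})$ lies in $[0,\Delta_l]$, and tends to zero as well.

### 3.1. Comparison with Earlier Proofs

The proof in Ref. 1 can be shortened by the method of closed algorithmic maps (Ref. 6). Yang and Pesavento (Ref. 7, Theorem 2) argue in this manner, and reach a contradiction from a descent step taken at the limit point. Even in its most economical form, that route has four steps:

1. Extract a further subsequence along which $\overline x^{(l)}\to\overline x$.
2. Show that $\overline x$ solves the subproblem at $x^*$.
3. Pass to the limit in the line search, so that $\overline x-x^*$ is not a descent direction.
4. Prove that the subproblem at a nonoptimal point yields a descent direction.

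The single limit in (5) replaces all four, at the cost of the elementary bound (4). Moreover, Step 2 uses continuity of $T_y(x)$ in $(x,y)$, whereas (5) needs only upper semicontinuity in $y$ at a fixed $z$. This is why Lemma 2.1 does not have to prove continuity of $\nabla_x f$.

A second route verifies that the directions are gradient related and invokes a general theorem on feasible direction methods (Ref. 8, Section 2.2). That theorem has its own proof, by contradiction and extraction of subsequences.

A third route is that of Malitsky and Ochs (Ref. 9), who treat general convex models with an Armijo-type rule and no Lipschitz condition. To deduce Theorem 2.2 from their analysis, one must verify a uniform two-sided bound on the model error and transfer the argument to exact line searches. Neither step is needed above.

The ingredients of our proof are known. Estimating a step through a modulus of continuity is classical (Ref. 10, Section 14.2). For $f\equiv0$, comparisons with a test step as in (4) are used by Yu, Zhang and Schuurmans (Ref. 2, Theorem 5) and by Xu (Ref. 3, Theorem 3.2). Also for $f\equiv0$, Yagishita (Ref. 11, Lemma 2.2) passes to the limit with a fixed comparison point. Our contribution is to combine these devices in (5) for arbitrary $f$. We have not found this proof in the literature.

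## 4. Nondifferentiable Programming

Let $T=g+h$, where $g$ is closed, proper and convex, and $h$ is continuously differentiable on $\mathbf X$. Denote the resulting problem by (NP). The algorithm starts from $x^{(0)}\in\mathbf X\cap\operatorname{dom}g$, and (2) is replaced by

$$T_y(x)=g(x)+h(y)+\nabla h(y)^{\mathrm T}(x-y)+D(x,y).\tag{9}$$

The choices $f\equiv0$ and $f(x,y)=\frac c2\|x-y\|^2$ go back to Mine and Fukushima (Ref. 12) and to Fukushima and Mine (Ref. 13), respectively. For $f\equiv0$, convergence under an Armijo rule without a Lipschitz condition is shown in Ref. 11.

We do not assume that $g$ is continuous on $\mathbf X$. Lower semicontinuity and compactness ensure that $T$ is bounded below on $\mathbf X$, and that the subproblems and exact line searches have solutions.

Call $y\in\mathbf X\cap\operatorname{dom}g$ *critical* if

$$g(z)-g(y)+\nabla h(y)^{\mathrm T}(z-y)\ge0,\qquad\forall\,z\in\mathbf X.\tag{10}$$

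If $h$ is convex, the left side is at most $T(z)-T(y)$, so critical points are optimal.

In Ref. 1, criticality is written as follows: there is $u\in\partial g(y)$ with $[u+\nabla h(y)]^{\mathrm T}(z-y)\ge0$ for all $z\in\mathbf X$. This is equivalent to (10) whenever $\operatorname{dom}g$ meets the interior of $\mathbf X$, as it does under the standing assumptions of Ref. 1. To see this, apply the sum rule to $g$ and the indicator function of $\mathbf X$. The rule states that $\partial(g_1+g_2)=\partial g_1+\partial g_2$ for proper convex functions whose domains have a common relative interior point (Ref. 5, Theorem 23.8).

**Lemma 4.1** If $y\in\mathbf X\cap\operatorname{dom}g$ minimizes $T_y$ over $\mathbf X$, then $y$ is critical.

**Proof** For $z\in\mathbf X\cap\operatorname{dom}g$ and $s\in(0,1]$, convexity of $g$ gives

$$0\le T_y(y+s(z-y))-T_y(y)\le s\left[g(z)-g(y)+\nabla h(y)^{\mathrm T}(z-y)\right]+D(y+s(z-y),y).$$

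The last term is $o(s)$. Divide by $s$ and let $s\to0$. □

Now put

$$\Delta_l=g(x^{(l)})-g(\overline x^{(l)})-\nabla h(x^{(l)})^{\mathrm T}d^{(l)},$$

and define $\omega$ with $\nabla h$ in place of $\nabla T$. Then (3) still holds because $D\ge0$. Inequality (4) follows from the convexity of $g$ and the mean value theorem for $h$. Finally, for $z\in\mathbf X\cap\operatorname{dom}g$, the function $y\mapsto T_y(z)$ is upper semicontinuous by Lemma 2.1, since the term $g(z)$ does not depend on $y$.

**Theorem 4.2** With exact line searches, either the algorithm stops at a critical point of (NP), or it generates an infinite sequence all of whose accumulation points are critical. If $h$ is convex, these points are optimal.

**Proof** Lemma 4.1 covers termination. In an infinite run, the values $T(x^{(l)})$ decrease to a finite limit $T_\infty$. At an accumulation point $x^*$, lower semicontinuity gives $T(x^*)\le T_\infty$.

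The chain (5) holds with $T_\infty$ as its first term. The same two limits yield $T_\infty\le T_{x^*}(z)$ for all $z\in\mathbf X\cap\operatorname{dom}g$. Hence (6) holds, and Lemma 4.1 applies. □

The modified Armijo rule of Ref. 1, Equation (55), is the rule (7) with $\Delta_l$ replaced by

$$\sigma_l=\left[\nabla_x f(\overline x^{(l)},x^{(l)})-\nabla_x f(x^{(l)},x^{(l)})\right]^{\mathrm T}d^{(l)}.$$

Here too, the Lipschitz condition of Ref. 1 can be omitted.

**Theorem 4.3** If $f(\cdot,y)$ is strictly convex for each $y\in\mathbf X$, then the modified Armijo rule is well defined, and the conclusions of Theorem 4.2 hold under it.

**Proof** Let

$$J(x,y)=f(x,y)+f(y,y)-2f\!\left(\tfrac{x+y}2,y\right).$$

This function is continuous by Lemma 2.1, and positive for $x\ne y$. We claim that, whenever the algorithm does not stop,

$$0<2J(\overline x^{(l)},x^{(l)})\le\sigma_l\le\Delta_l.\tag{11}$$

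The first inequality holds because $d^{(l)}\ne0$. For the second, evaluate the tangent inequalities of $f(\cdot,x^{(l)})$ at $x^{(l)}$ and at $\overline x^{(l)}$ in their midpoint, and add them. For the third, the optimality of $\overline x^{(l)}$ and the convexity of $g$ give, as $s\downarrow0$,

$$0\le T^{(l)}(\overline x^{(l)}-sd^{(l)})-T^{(l)}(\overline x^{(l)})\le s(\Delta_l-\sigma_l)+o(s).$$

By (11), inequality (4) holds with $\sigma_l>0$ in place of $\Delta_l$. The argument leading to (8) then shows that the search is finite, and that $\sigma_l\to0$ in an infinite run. So $J(\overline x^{(l)},x^{(l)})\to0$, and compactness gives $d^{(l)}\to0$.

If $x^{(l)}\to x^*$ along $L$, it follows that $\overline x^{(l)}\to x^*$ along $L$. Inequality (3) reads

$$g(\overline x^{(l)})+h(x^{(l)})+\nabla h(x^{(l)})^{\mathrm T}d^{(l)}\le T^{(l)}(z).$$

Lower semicontinuity of $g$ and Lemma 2.1 now give (6). Lemma 4.1 applies to $x^*$, and also covers termination. □

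## 5. Discussion

All four convergence theorems of Ref. 1 follow from (3) and (4). The first inequality contains what is needed about the subproblem, and the second what is needed about smoothness. With exact line searches they combine into the chain (5), which serves both the differentiable and the nondifferentiable case.

As in Ref. 1, the feasible set is compact, and the conclusions concern accumulation points rather than convergence of the whole sequence. Strict convexity of $f$ enters only for the modified Armijo rule, and pseudoconvexity only in the last step from stationarity to optimality. We have not examined how far the argument extends to the wider class of cost approximation methods (Ref. 14), whose subproblems need not be optimization problems.
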